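# The Memory-Rate Tradeoff of Coded Caching Need Not Be Piecewise Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caches at the users of a broadcast network reduce the load on the server. Wherever the optimal tradeoff between cache size and load has been determined, it is piecewise linear. We show that it is not piecewise linear for three users and four files. More generally, take $K$ users and $N$ files with $K<N<K(K+1)/2$, and suppose that $\alpha^*=\max_{k\le K}(k+\dots+K)/(N-k+1)$ is not an integer. As the cache size $M$ tends to zero, the optimal worst-case rate exceeds $K-\alpha^*M$ by an amount between constant multiples of $M/\log(1/M)$ and $M/\sqrt{\log(1/M)}$. In these systems no finite family of linear outer bounds is tight, linear codes are suboptimal, and the best cache size vanishes exponentially fast as the price of memory approaches its critical value. For the expected load under uniformly random requests, we find the critical price for all $N$ and $K$. That tradeoff is not piecewise linear for three users and three files.

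## I. Introduction

A caching system works in two phases. While the network is idle, each of $K$ users stores $M$ files' worth of information about a database of $N$ files. Later each user asks for one file, and the server answers all the requests with one broadcast. Maddah-Ali and Niesen [1] introduced this model and asked for the least worst-case broadcast rate $R^*(M)$.

Work on this question has followed a common pattern. Inner bounds consist of finitely many schemes joined by memory sharing [1], [3], [4]. Outer bounds consist of finitely many linear inequalities, found by hand [2], [5], [6] or by linear programming [7]. The two meet for two users [7], and for small caches when $N\le K$ [3] or $N\ge K(K+1)/2$ [5]. They can meet everywhere only if $R^*$ is piecewise linear.

Ajaykrishnan, Prem, Prabhakaran and Vaze [2] charged a price $\alpha$ for memory and asked how large the database must be before no cache lowers the cost $\alpha M+R^*(M)$. They showed that this critical database size is of order $K^2$. Their question concerns the shape of $R^*$ at $M=0$.

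In this paper we show that this shape is singular for almost every $N$ between $K$ and $K(K+1)/2$. In that range, if the number $\alpha^*$ in the abstract is not an integer, then for small $M$
$$c_1\frac{M}{\log(1/M)}\;\le\;R^*(M)-(K-\alpha^*M)\;\le\;c_2\frac{M}{\sqrt{\log(1/M)}}.\tag{1}$$
Thus $R^*$ has a tangent at $M=0$ that it never touches again. No restriction is placed on the codes. The integrality condition excludes only $K^{o(1)}$ values of $N$. We also treat the expected load, a direction suggested in [2], for uniform popularity.

Non-polyhedral rate regions were known for specially built networks [8], through Matúš's theorem that there are infinitely many independent information inequalities [9]. Recently, Ruzsa–Szemerédi graphs have been combined with inequalities of Dougherty, Freiling and Zeger [10] to show that the almost entropic region is not semialgebraic; see [11]. Our argument has the same two sides. However, the caching model fixes both the variables and the constraints. We therefore need an actual caching scheme that approaches the tangent, and a proof that every scheme near the tangent contains the relevant four-variable configuration. To our knowledge, no caching tradeoff in the model of [1] was previously known not to be piecewise linear.

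Section II gives the model and Section III the new scheme. Section IV derives the lower bound. Section V combines the two to describe the onset of effective caching, and Section VI lists what remains open. The longer proofs are in the Appendix.

## II. System Model

The files $W_1,\dots,W_N$ are independent uniform strings of $F$ bits. User $k$ stores an arbitrary function $Z_k$ of the files, of at most $MF$ bits. For a request vector $d=(d_1,\dots,d_K)$, the server sends a function $X_d$ of the files, of at most $R_dF$ bits. User $k$ must recover $W_{d_k}$ from $(Z_k,X_d)$, with error probability tending to zero as $F\to\infty$.

**Definition 1.** For cache size $M$, the *worst-case tradeoff* $R^*(M)$ is the infimum of the achievable values of $\max_dR_d$. The *expected tradeoff* $\bar R^*(M)$ is the infimum of the achievable values of $N^{-K}\sum_dR_d$.

Both functions are convex by memory sharing. We treat the two settings together. Let $m=\min\{N,K\}$, and let $J$ be the number of distinct requested files.

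- In the *worst-case setting*, we assume $N\ge K$ and evaluate probabilities and expectations with $J=K$.
- In the *expected setting*, $d$ is uniformly random.

For $1\le j,k\le N$ put
$$w_j=j\Pr(J\ge j),\qquad \lambda_k=\frac{w_k+\dots+w_N}{N-k+1},\qquad \alpha^*=\max_k\lambda_k.\tag{2}$$
Let $\ell$ be the smallest maximizer, so that $\ell\le m$. According to the setting, define
$$\Delta(M)=R^*(M)-K+\alpha^*M\qquad\text{or}\qquad\Delta(M)=\bar R^*(M)-\mathbb EJ+\alpha^*M.$$

We write $[k]=\{1,\dots,k\}$ and $W_{[k]}=(W_1,\dots,W_k)$, and similarly for caches. Logarithms are to base 2, and entropies are in units of $F$ bits. All constants, including those hidden in $O(\cdot)$, depend only on $N$ and $K$.

## III. Caching Strategies

### A. Linear Strategies

The coded caching scheme of [1] has rate $K-K(K+1)M/(2N)$ for $M\le N/K$. This is optimal when $N\ge K(K+1)/2$ [5]. When $N\le K$, storing sums of pieces of all the files gives the optimal rate $N-NM$ for $M\le1/K$ [3]. In both cases the tradeoff begins with a line segment.

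### B. Pointer Placement

In the new strategy a user stores only an address. The address points to a position at which the symbols of the $N$ files happen to form a Reed–Solomon codeword. The server omits a few short words of the requested files. It encodes the remainder so that each user can read its missing words off the codebook entry at its own address.

**Example 1.** Let $N=4$ and $K=3$ in the worst-case setting, so that $\ell=2$ and $\alpha^*=5/3$. View the files as strings over an alphabet of size $q$. Each user stores a position at which all four files agree, which takes about $3\log q$ bits. The scheme saves the server about $5\log q$ bits. With the same memory, the scheme of [1] saves $4.5\log q$ bits.

**Theorem 1.** *For every sufficiently small $M>0$, there is a placement of size $M$ with which every request vector having $J$ distinct entries is served at rate*
$$J-\frac{\sum_{j=\ell}^{J}j}{N-\ell+1}\,M+O\!\left(\frac{M}{\sqrt{\log(1/M)}}\right).$$
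*Consequently, $\Delta(M)\le c_2M/\sqrt{\log(1/M)}$ in both settings.*

The proof uses the sphere argument of Behrend [12], in the role it plays for Ruzsa and Szemerédi [13]. It also uses the standard device of sending the index of the first acceptable entry of a random codebook.

## IV. Lower Bound on $R^*(M)$

### A. The Linear Bound

**Lemma 1.** *In both settings, $\Delta(M)\ge0$ for all $M$.*

For the worst case this is due to Yu, Maddah-Ali and Avestimehr [5, Theorem 2]; see also [6]. The Appendix follows their chain of inequalities and keeps track of its slack, which we will need.

### B. An Improved Bound: An Example

**Example 2.** We first explain informally why Lemma 1 is not tight. For $N=4$ and $K=3$ it reads $5M+3R\ge9$. Suppose that equality holds with $M>0$. Let $X$ be the broadcast for the files $A,B,C$, and let $Z$ be the cache of the user who wants $A$.

Equality forces $Z$ to be independent of $(X,B)$ and of $(X,C)$. It also forces the three files, given $Z$, to share a common piece of size $M/3$ and to be otherwise independent. Let $T$ consist of $Z$ and this piece. The user can find the piece from $B$, from $C$, or from $X$ by decoding $A$. Hence $X$, $B$ and $C$ all carry the same nonzero information about $T$, although $B$ and $C$ are independent. ∎

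The next lemma rules this out quantitatively. For a fixed variable $T$, write
$$D(U,V)=I(T;U\mid V)+I(T;V\mid U).$$

**Lemma 2.** *Let $T,X,B,C$ be finite random variables, with $B$ and $C$ independent. For every integer $s\ge1$,*
$$I(T;X)\le2^{-s}H(X)+6s\,\big(D(X,B)+D(X,C)\big).$$

We claim no novelty for this lemma. The case $D(X,B)=D(X,C)=0$ follows from [9], as explained in [14]. Inequalities with exponential coefficients appear in [10], and related stability results in [15]. We include a short proof by the copy method of Zhang and Yeung [16].

### C. General Lower Bound

The argument extends to every system that satisfies the following condition:
$$\lambda_k\text{ is maximized only at }k=\ell,\quad\text{and}\quad 2\le\ell<m.\tag{$*$}$$
Under $(*)$, fix a request vector in which user $k$ asks for file $k$ for each $k\le m$, and let $X$ be its broadcast. Put
$$Z=Z_\ell,\quad A=W_\ell,\quad B=W_{\ell-1},\quad C=W_{\ell+1},\quad\Omega=W_{[\ell-2]},\quad\mu=\frac{M}{N-\ell+1}.$$

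Call a code *symmetric* if the joint entropies of files and caches are invariant under relabeling the files and the users. Any code can be made symmetric, without increasing its memory or its worst-case or expected rate, by applying all its relabelings to separate parts of the files [7, Proposition 3.1].

**Lemma 3.** *Assume $(*)$. Consider symmetric codes with memory $M$ and rate $R$ (worst-case or expected, according to the setting), and let $\varepsilon=R-\mathbb EJ+\alpha^*M$. Up to terms that vanish as $F\to\infty$:*

1. *$I(Z;X,B\mid\Omega)$ and $I(Z;X,C\mid\Omega)$ are $O(\varepsilon)$;*
2. *$I(A;B\mid Z,C,\Omega)$, $I(A;C\mid Z,B,\Omega)$ and $I(B;C\mid Z,A,\Omega)$ are $O(\varepsilon)$;*
3. *$I(A;B\mid Z,\Omega)=\mu+O(\varepsilon)$.*

Lemmas 2 and 3 give the improved bound.

**Theorem 2.** *In either setting, if $(*)$ holds, there is $c_1>0$ such that $\Delta(M)\ge c_1M/\log(1/M)$ for all sufficiently small $M>0$.*

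## V. The Onset of Effective Caching

In [2] the price $\alpha$ is fixed and the database grows until caching stops being useful. We approach the same boundary by fixing the database and raising the price.

**Definition 2.** The *critical price* is the least $\alpha$ for which $M=0$ minimizes $\alpha M+R^*(M)$. In the expected setting, $R^*$ is replaced by $\bar R^*$.

By Theorem 1 and Lemma 1, the critical price is $\alpha^*$ in both settings. Our main result describes how the tradeoff leaves its tangent.

**Theorem 3.** *Let $K<N<K(K+1)/2$, and suppose that*
$$\alpha^*=\max_{1\le k\le K}\frac{k+(k+1)+\dots+K}{N-k+1}$$
*is not an integer. Then there are $c_1,c_2>0$ such that (1) holds for all sufficiently small $M>0$. In particular, the graph of $R^*$ has infinitely many extreme points accumulating at $M=0$, and $R^*$ is neither piecewise linear nor semialgebraic.*

*Proof.* The range of $N$ forces $K\ge3$. We check $(*)$. For $k\le K$, (2) gives
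$$k-\lambda_k=(N-k)(\lambda_k-\lambda_{k+1}).$$
Since $\lambda_1>1$, we have $\lambda_2>\lambda_1$. Since $\lambda_{K-1}\le(2K-1)/3<K-1$, we have $\lambda_{K-1}>\lambda_K$. So every maximizer $k$ satisfies $2\le k<K$. The identity at $k$ and at $k-1$ gives $k-1\le\alpha^*\le k$, and hence the maximizer is unique. Theorems 1 and 2 now give (1).

By (1), $\Delta(M)/M$ is positive for small $M$ and tends to zero. Thus the convex function $R^*$ is affine on no interval $(0,M_0)$. Finally, a positive semialgebraic function is asymptotic at $0^+$ to a constant times a power of $M$, which (1) excludes for $\Delta$. ∎

**Example 3.** For $K=3$, Theorem 3 covers $N=4$ and $N=5$, with $\alpha^*=5/3$ and $5/4$. It covers the running example $N=9$, $K=4$ of [2], where $\alpha^*=9/8$. For every $K\ge3$ it covers $N=K(K+1)/2-1$, where $\alpha^*=N/(N-1)$.

If $\alpha^*$ is an integer $a$, then $a(2N+1-a)=K(K+1)$. So the number of excluded values of $N$ is at most the number of divisors of $K(K+1)$, which is $K^{o(1)}$. ∎

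When $N\ge K(K+1)/2$, the best cache size jumps from zero to at least $N/K$ as soon as the price falls below its critical value. In the range of Theorem 3 the onset is slower than any power.

**Corollary 1.** *Under the hypotheses of Theorem 3, there are $c_3,c_4>0$ such that, for all small $\delta>0$, every minimizer $M_\delta$ of $(\alpha^*-\delta)M+R^*(M)$ satisfies*
$$2^{-c_3/\delta^2}\le M_\delta\le2^{-c_4/\delta}.$$

**Corollary 2.** *Under the hypotheses of Theorem 3, there is $\alpha'<\alpha^*$ such that every scheme with linear placement and linear delivery over a finite field has $R\ge K-\alpha'M$. Thus, at prices between $\alpha'$ and $\alpha^*$, caching lowers the cost but no such linear scheme does.*

For the expected load, Theorems 1 and 2 and Lemma 1 directly give the following.

**Theorem 4.** *Let $N,K\ge1$, and let $J$ be the number of distinct files among $K$ independent uniform requests. The critical price for the expected load is*
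$$\max_{1\le k\le N}\ \frac{1}{N-k+1}\sum_{j\ge k}j\Pr(J\ge j).$$
*If $(*)$ holds, then $\Delta(M)$ obeys both bounds in (1), and $\bar R^*$ is not piecewise linear.*

**Example 4.** For $N=K=3$ we have $(\lambda_1,\lambda_2,\lambda_3)=(31/27,\,11/9,\,2/3)$. The critical price is $11/9$, and $(*)$ holds. ∎

## VI. Discussion

In the systems of Theorem 3, memory sharing among finitely many memory-rate pairs cannot give $R^*$. Neither can a finite linear program, whichever information inequalities it includes. The result is structural: the pointer scheme improves on linear schemes only at extremely small cache sizes, as far as our estimates show.

Three questions remain. We have not determined the correct power of the logarithm in (1); the square root has the same origin as in Behrend's construction. We do not know whether the tradeoff begins with a segment when $K<N<K(K+1)/2$ and $\alpha^*$ is an integer. Finally, Theorem 4 does not cover nonuniform popularities.

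## Appendix

### Proof of Theorem 1

We construct a zero-error code with variable-length broadcasts for one block, and then concatenate blocks.

**Placement.** Let $n$ be large, and put
$$q=2^{n^2},\qquad L=2^nq^{N-\ell+1}.$$
Let $\mathcal C\subset\mathbb F_q^N$ be a Reed–Solomon code of dimension $\ell-1$, with $\mathcal C=\{0\}$ if $\ell=1$. Each file consists of:

- $K$ *tables*, each holding $L$ symbols of $\mathbb F_q$;
- *words* numbered $\ell,\dots,m$, each a vector in $\{0,\dots,2^n-1\}^n$.

A word has $n^2$ bits, so a file has $F_0=(KL+m-\ell+1)n^2$ bits.

User $k$ stores the first position $t_k\in[L]$ at which the $k$th tables of the $N$ files form a codeword of $\mathcal C$. This takes $(N-\ell+1)n^2+n$ bits. With probability at most $e^{-2^n}$ no such position exists, and the user stores an arbitrary one.

If this happens for some user, or if $J<\ell$, the server sends the requested files uncoded. One flag bit identifies this case. Assume from now on that it does not occur, and number the requested files $1,\dots,J$.

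**The omitted words.** For $\ell\le j\le J$, let $P_j:\mathbb R\to\mathbb R^n$ be the polynomial of degree less than $j$ such that $P_j(i)$ is word $j$ of file $i$, for $i=1,\dots,j$. The server omits these
$$g=\sum_{j=\ell}^Jj$$
words, and sends the other words of the requested files uncoded. Put
$$v_i=(P_j(i))_{\ell\le j\le J},\qquad v=(v_1,\dots,v_J).$$
Then $v_i$ contains all the omitted words of file $i$. Its entries are integers, because the $j$th finite difference of $P_j$ vanishes.

Let $\Lambda\ge1$ bound the sum of the absolute values of the Lagrange coefficients, for any set of nodes in $[K]$ and any evaluation point in $[K]$. Then
$$\|P_j(i)\|\le\rho:=\Lambda2^n\sqrt n\qquad(i\in[J]).$$
The server sends a header $\Gamma$ listing all the inner products $\langle P_j(i),P_j(i')\rangle$ with $i,i'\in[J]$. This takes $O(n)$ bits.

**Labels.** Fix a user $k$, and let $a\in[J]$ be its request. A *label* is a tuple $z=(z_j)_{\ell\le j\le J}$ of independent uniform points in the ball of radius $2\rho$ about the origin of $\mathbb R^n$. Say that $z$ *fits* $v_i$ if
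$$\Big|\,\|z_j-P_j(i)\|^2-\|P_j(a)-P_j(i)\|^2\Big|\le n/\Lambda\qquad\text{for all }j.\tag{3}$$
The second squared distance is known from $\Gamma$. So, given $\Gamma$, condition (3) involves only $z$ and $v_i$.

For $S\subseteq[J]$, let $\pi(S)$ be the probability that $z$ fits exactly the $v_i$ with $i\in S$. Tuples of vectors with the same Gram matrix differ by an orthogonal map. Hence $\pi(S)$ is the same for all $v$ with header $\Gamma$. We claim that
$$\pi(S)\le q^{-(|S|-\ell+1)^+},\qquad\pi([J])\ge q^{-(J-\ell+1)}2^{-O(n)},\tag{4}$$
where $x^+=\max\{x,0\}$.

Write $\xi=z_j-P_j(a)$. The expression inside the absolute value in (3) equals
$$\|\xi\|^2+2\langle\xi,P_j(a)-P_j(i)\rangle.\tag{5}$$
Suppose that $z$ fits at least $j$ of the $v_i$. Interpolation on $j$ of these indices gives coefficients $\beta_i$ with
$$\sum\beta_i=1,\qquad\sum\beta_iP_j(i)=P_j(a),\qquad\sum|\beta_i|\le\Lambda.$$
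The corresponding combination of the expressions (5) is $\|\xi\|^2$. Therefore
$$\|z_j-P_j(a)\|\le\sqrt n.\tag{6}$$
This event has probability at most $(\sqrt n/(2\rho))^n\le1/q$, independently for different $j$. Applying this to $\ell\le j\le|S|$ proves the first part of (4).

For the second part, choose a $K$-dimensional subspace containing all the vectors $P_j(a)-P_j(i)$. Take the ball of radius $\sqrt{n/(2\Lambda)}$ about the origin, and shrink it along this subspace by the factor $\theta=1/(8\Lambda^22^n)$. For $\xi$ in the resulting ellipsoid, each term of (5) has absolute value at most $n/(2\Lambda)$, and $\|P_j(a)+\xi\|\le2\rho$. The probability that $\xi$ lies in the ellipsoid is
$$\theta^K(2\Lambda)^{-3n/2}q^{-1}=q^{-1}2^{-O(n)}.$$
Multiplying over $j$ completes the proof of (4).

**Cells.** A *cell* for user $k$ and header $\Gamma$ consists of $\mathbb F_q$-valued functions $\phi_1,\dots,\phi_J$, and possibly a label. Its *column* at $v$ is $(\phi_1(v_1),\dots,\phi_J(v_J))$. We draw a cell in one of two ways.

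With probability $2^{-J}$, draw independently a label $z$, a uniform codeword $c\in\mathcal C$, and a uniform $y\in\mathbb F_q^J$. For every possible argument $v_i$, set
$$\phi_i(v_i)=\begin{cases}c_i&\text{if }z\text{ fits }v_i,\\y_i&\text{otherwise.}\end{cases}$$
In this case the column has a law $\nu$ that is the same for every $v$ with header $\Gamma$. Given that the set of fitting indices is $S$, each column has probability at most $q^{(|S|-\ell+1)^+-J}$, since $\mathcal C$ is MDS. By (4), $\nu(x)\le2^Jq^{-J}$ for every $x$.

With the remaining probability, the cell has no label and the $\phi_i$ are constant. The vector of constants is drawn from the law
$$\frac{q^{-J}-2^{-J}\nu(x)}{1-2^{-J}}.$$

For every $v$ with header $\Gamma$, a random cell now has two properties:

- Its column is exactly uniform on $\mathbb F_q^J$.
- If $x$ is the restriction of a codeword to the requested files, the probability that the column is $x$ and the cell has a label fitting every $v_i$ is
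$$2^{-J}\pi([J])\,q^{-(\ell-1)}\ge q^{-J}2^{-O(n)}.$$

**Delivery.** A *page* is a list of $L$ independent cells. For each request vector, header and user, the codebook contains an infinite sequence of independent pages, drawn independently of the files.

For each $k$, the server finds the first page in the corresponding sequence such that:

- its $L$ columns at $v$ equal the $k$th tables of the requested files;
- its cell at position $t_k$ has a label fitting every $v_i$.

The true column at $t_k$ is the restriction of a codeword. So, whatever the files are, each page qualifies with probability at least $q^{-JL}2^{-O(n)}$.

The server divides the index of the page by $q^{JL}$. It sends the remainder in $JLn^2$ bits, and the quotient $Q$ in a self-delimiting code of length at most $2\log(Q+1)+1$. Since $\mathbb EQ\le2^{O(n)}$, the quotient costs $O(n)$ bits on average.

For the label $z$ at position $t_k$, the server also sends the integer vectors $P_j(a)-\lfloor z_j\rfloor$, where rounding is coordinatewise. By (6), the absolute values of the entries of each vector sum to at most $2n$. In signed unary notation these vectors take $O(n)$ bits.

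**Decoding.** User $k$ knows $t_k$. It reads the label at that position of the $k$th selected page, adds the correction vectors, and obtains $v_a$. This supplies its omitted words. It then evaluates $\phi_a(v_a)$ in every cell of all $K$ selected pages, which supplies all its tables.

**Rate.** The expected length of the broadcast, including the uncoded case, is at most
$$JF_0-gn^2+O(n).$$
For each request vector, fix a codebook for which this holds on average over the files. Concatenate many independent blocks. By the law of large numbers, fixed-length broadcasts with vanishing error probability achieve
$$M_n=(N-\ell+1+1/n)\frac{n^2}{F_0},\qquad R_d=J-\big(g-O(1/n)\big)\frac{n^2}{F_0}.$$

We have $M_n=2^{-\Theta(n^2)}$. Given a small $M$, take the largest $n$ with $M_n\ge M$, so that $n=\Theta(\sqrt{\log(1/M)})$. Use the scheme on a fraction $M/M_n$ of each file, and send the rest of each requested file uncoded. This gives the stated rates.

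In the worst-case setting and for small $M$, the largest of these rates occurs at $J=K$. In the expected setting, $\mathbb Eg=\sum_{j\ge\ell}w_j=(N-\ell+1)\alpha^*$. The bound on $\Delta$ follows in both cases. ∎

### Proofs of the Lemmas

We suppress the terms from Fano's inequality, which vanish as $F\to\infty$.

*Proof of Lemma 1.* The sequence $(w_j)$ is unimodal. This is clear in the worst-case setting. In the expected setting,
$$\Pr(J=j)=N^{-K}S(K,j)\frac{N!}{(N-j)!},$$
where the Stirling numbers $S(K,j)$ are log-concave in $j$ [17]. Termwise products and tail sums preserve log-concavity, so $(w_j)$ is log-concave on its support $[m]$.

With $\lambda_{N+1}=0$, definition (2) gives
$$w_k-\lambda_k=(N-k)(\lambda_k-\lambda_{k+1}).\tag{7}$$
We claim that
$$w_k<\alpha^*\quad(k<\ell),\qquad\lambda_k\ge\lambda_{k+1}\quad(k\ge\ell).\tag{8}$$
By (7), $w_\ell\ge\alpha^*$, and $w_{\ell-1}<\alpha^*$ if $\ell\ge2$. Unimodality gives the first claim. Now let $k\ge\ell$. Either $w_k\ge w_\ell\ge\alpha^*\ge\lambda_k$, or the sequence is nonincreasing from $k$ onward and again $w_k\ge\lambda_k$. Then (7) gives the second claim for $k<N$, and it is trivial for $k=N$.

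Take a symmetric code, and put
$$h(k,j)=\tfrac1kH(Z_{[k]}\mid W_{[j]}).$$
By symmetry and submodularity, $kh(k,j)$ is concave in $k$ and vanishes at $k=0$. Hence $h$ is nonincreasing in $k$. Also, $h(k,N)=0$, and the decrements
$$h(k,j-1)-h(k,j)=\tfrac1k\big(1-H(W_j\mid Z_{[k]},W_{[j-1]})\big)\tag{9}$$
are nonnegative and nondecreasing in $j$. Let $u_0=M$ and $u_k=h(k,k)$. For $1\le k\le m$, the following quantities are therefore nonnegative:
$$e_k=u_{k-1}-h(k,k-1),\qquad p_k=h(k,k-1)-u_k,\qquad\sigma_k=u_k-(N-k)p_k.$$

Given $d$, choose $J$ users with distinct requests, in any order. Number them and their files $1,\dots,J$. Since user $k$ decodes $W_k$,
$$H(X_d\mid Z_{[k-1]},W_{[k-1]})=I(X_d;Z_k\mid Z_{[k-1]},W_{[k-1]})+1-kp_k+H(X_d\mid Z_{[k]},W_{[k]}).$$
Summing over $k$ gives
$$R_d\ge J-\sum_{k\le J}kp_k+\sum_{k\le J}I(X_d;Z_k\mid Z_{[k-1]},W_{[k-1]}).\tag{10}$$

Let $X$ be the broadcast for a fixed vector in which users $1,\dots,m$ request files $1,\dots,m$. Put $\iota=I(X;Z_\ell\mid Z_{[\ell-1]},W_{[\ell-1]})$. In the worst-case setting apply (10) to this vector, and in the expected setting average (10) over $d$. In either case $\varepsilon=R-\mathbb EJ+\alpha^*M$ satisfies
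$$\varepsilon\ge N^{-K}\iota+\alpha^*u_0-\sum_{k\le m}w_kp_k.$$

Using $u_{k-1}-u_k=e_k+p_k$ and (7), we have
$$\begin{aligned}\alpha^*(u_{k-1}-u_k)-w_kp_k&=\alpha^*e_k+(\alpha^*-w_k)p_k,\\ \lambda_ku_{k-1}-\lambda_{k+1}u_k-w_kp_k&=\lambda_ke_k+(\lambda_k-\lambda_{k+1})\sigma_k.\end{aligned}$$
Sum the first identity over $k<\ell$ and the second over $\ell\le k\le m$. Since $\lambda_\ell=\alpha^*$ and $\lambda_{m+1}=0$,
$$\varepsilon\ge N^{-K}\iota+\sum_{k<\ell}\big[\alpha^*e_k+(\alpha^*-w_k)p_k\big]+\sum_{k=\ell}^m\big[\lambda_ke_k+(\lambda_k-\lambda_{k+1})\sigma_k\big].\tag{11}$$
By (8), every term on the right is nonnegative. ∎

*Proof of Lemma 2.* Suppose that $U$ and $V'$ are independent given $(V,T)$. Then
$$I(T;U\mid V')\le I(T;V\mid V')+I(T,V';U\mid V)=I(T;V\mid V')+I(T;U\mid V).$$
Adding the same inequality with $U$ and $V'$ interchanged gives
$$D(U,V')\le D(U,V)+D(V,V').\tag{12}$$

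Let $\eta=D(X,B)+D(X,C)$. We construct variables $U_i$, jointly distributed with $(X,T)$, such that
$$D(U_i,X)\le2i\eta,\qquad I(U_i;X,T)\le2^{-i}H(X)+4i\eta.\tag{13}$$
Start with $U_0=X$. Given $U_i$, redraw it from its conditional law given $(X,T)$. This preserves (13) and makes $U_i$ independent of $(B,C)$ given $(X,T)$. Since $B$ and $C$ are independent,
$$I(U_i;B)+I(U_i;C)\le I(U_i;B,C)\le I(U_i;X,T).$$
Choose $V\in\{B,C\}$ with $I(U_i;V)\le\frac12I(U_i;X,T)$. By (12), $D(U_i,V)\le(2i+1)\eta$.

Draw $U_{i+1}$ afresh from the conditional law of $U_i$ given $(V,T)$. Then (12) gives $D(U_{i+1},X)\le(2i+2)\eta$. Moreover,
$$I(U_{i+1};X,T)\le I(U_i;V)+I(U_i;T\mid V)\le2^{-i-1}H(X)+(4i+1)\eta.$$
This proves (13) for $i+1$. Finally,
$$I(T;X)\le I(U_s;X)+I(T;X\mid U_s)\le2^{-s}H(X)+6s\eta.\qquad∎$$

*Proof of Lemma 3.* Write $x\approx y$ for $|x-y|=O(\varepsilon)$. Under $(*)$ we have $\lambda_\ell>\lambda_{\ell+1}>0$. So (8) and (11) show that
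$$\iota,\quad e_1,\dots,e_{\ell+1},\quad p_1,\dots,p_{\ell-1},\quad\sigma_\ell$$
are all $O(\varepsilon)$. In particular, $h(\ell,\ell-1)\approx M$, and therefore
$$H(Z_\ell\mid Z_{[\ell-1]},W_{[\ell-1]})\ge\ell\,h(\ell,\ell-1)-(\ell-1)M\approx M.$$
Together with $H(Z_\ell)\le M$ and $\iota\approx0$, this gives $I(Z_\ell;X,W_{[\ell-1]})\approx0$. This proves part 1 for $B$. Interchanging users $\ell-1$ and $\ell+1$ in the order used for (10) proves it for $C$.

Next, $h(\ell,\ell-1)=(N-\ell+1)p_\ell+\sigma_\ell$, so $p_\ell\approx\mu$. The later decrements of $h(\ell,\cdot)$ are at least $p_\ell$, and their total excess over $p_\ell$ is $\sigma_\ell$. Hence
$$h(\ell,j)\approx(N-j)\mu\qquad(j\ge\ell-1).$$
Since $e_{\ell+1}\approx0$, also $h(\ell+1,\ell)\approx(N-\ell)\mu$. Concavity in $j$ and monotonicity in $k$ give
$$\frac{N-\ell-1}{N-\ell}\,h(\ell+1,\ell)\le h(\ell+1,\ell+1)\le h(\ell,\ell+1),$$
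so $h(\ell+1,\ell+1)\approx(N-\ell-1)\mu$.

Concavity of $kh(k,j)$ in $k$ gives
$$h(\ell,j)\le h(1,j)\le\ell h(\ell,j)-(\ell-1)\big[(\ell+1)h(\ell+1,j)-\ell h(\ell,j)\big].$$
Thus $h(1,j)\approx(N-j)\mu$ for $j=\ell,\ell+1$. For $j\le\ell-1$ we have $h(\ell,\ell-1)\le h(1,j)\le M$. In summary,
$$h(1,\ell-2)\approx h(1,\ell-1)\approx M,\qquad h(1,\ell)\approx M-\mu,\qquad h(1,\ell+1)\approx M-2\mu.$$

By (9) and symmetry, the mutual information between two files, given one cache and $j$ other files, is
$$2h(1,j+1)-h(1,j)-h(1,j+2).$$
Taking $j=\ell-1$ proves part 2, and taking $j=\ell-2$ proves part 3. ∎

### Proof of Theorem 2

Take symmetric codes with memory $M$ and rate $R$, and define $\varepsilon$ as in Lemma 3. Draw $A'$ afresh from the conditional law of $A$ given $(Z,B,C,\Omega)$, and set $T=(Z,A')$. The copy $A'$ plays the role of the common piece in Example 2. All information quantities below are conditioned on $\Omega$.

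First, by the definition of $A'$ and Lemma 3,
$$I(T;X\mid B)\le I(Z;X\mid B)+I(A';X,C\mid Z,B)=I(Z;X\mid B)+I(A;C\mid Z,B)=O(\varepsilon).$$

Second, $A$ is decoded from $(X,Z)$, and $A'$ is independent of $(A,X)$ given $(Z,B,C)$. Therefore
$$\begin{aligned}I(A';B\mid X,Z)&\le I(A';B,C,X\mid Z,A)\\&=I(A';B\mid Z,A)+I(A';C\mid Z,A,B)\\&\le I(B;C\mid Z,A)+I(A';B\mid Z,A,C)+I(A';C\mid Z,A,B)\\&\overset{(a)}{\le}I(B;C\mid Z,A)+I(A;B\mid Z,C)+I(A;C\mid Z,B)\\&=O(\varepsilon).\end{aligned}$$
Step (a) uses
$$I(A';B\mid Z,A,C)\le I(A';A,B\mid Z,C)=I(A;B\mid Z,C),$$
and the same inequality with $B$ and $C$ interchanged. Hence
$$I(T;B\mid X)=I(Z;B\mid X)+I(A';B\mid X,Z)=O(\varepsilon).$$
So $D(X,B)=O(\varepsilon)$, and in the same way $D(X,C)=O(\varepsilon)$.

Third,
$$I(T;X)\ge I(A';X\mid Z)\ge I(A';B\mid Z)-I(A';B\mid X,Z)\ge\mu-O(\varepsilon).$$

The files $B$ and $C$ are independent for each value of $\Omega$. Apply Lemma 2 for each value and average. Since $H(X)\le N$, letting $F\to\infty$ gives a constant $c_0$ such that
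$$\mu\le2^{-s}N+c_0\,s\,\varepsilon\qquad\text{for every }s\ge1.$$
Choose $s=\lceil\log(2N/\mu)\rceil$. Then $\varepsilon\ge\mu/(2c_0s)$, which is at least $c_1M/\log(1/M)$ for small $M$. Taking the infimum over achievable $R$ completes the proof. ∎

### Proofs of the Corollaries

The function $\Delta$ is convex and $\Delta(0)=0$, so $\Delta(M)/M$ is nondecreasing. By (1), it is positive for every $M>0$.

*Proof of Corollary 1.* The value $M_\delta$ maximizes $\delta M-\Delta(M)$, so $\Delta(M_\delta)\le\delta M_\delta$. For small $\delta$, monotonicity of $\Delta(M)/M$ places $M_\delta$ in the range where (1) holds. The lower bound in (1) then gives $M_\delta\le2^{-c_1/\delta}$.

At $M'=2^{-4c_2^2/\delta^2}$, the upper bound in (1) gives $\Delta(M')\le\delta M'/2$. Hence
$$\delta M_\delta\ge\delta M_\delta-\Delta(M_\delta)\ge\delta M'/2,$$
and $M_\delta\ge M'/2$. ∎

*Proof of Corollary 2.* Put $\alpha'=\alpha^*-K\Delta(1/K)$, which is less than $\alpha^*$. Consider a linear scheme with files of $f$ symbols and caches of rank at most $b$. We may take $M=b/f>0$. A linear scheme with error probability below $1/2$ can be decoded without error. If $M\ge1/K$, the claim follows from the monotonicity of $\Delta(M)/M$, so let $Kb<f$.

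In the space of each file, choose a subspace of codimension $Kb$ on which all the cache maps vanish. Let $\mathcal U$ be the direct sum of these subspaces. Passing to the quotient by $\mathcal U$ gives files of $Kb$ symbols with the same caches, whose relative size is now $1/K$.

For a vector of $K$ distinct requests, let $\mathcal N$ be the kernel of the broadcast map. Then $\dim\mathcal N\ge(N-R)f$. Decodability says that a vector of $\mathcal N$ annihilated by $Z_k$ has zero component in file $d_k$. Thus $\dim(\mathcal N\cap\mathcal U)\le(N-K)(f-Kb)$.

The image of $\mathcal N$ in the quotient inherits the decoding property, and its codimension is at most $K^2b-(K-R)f$. Sending the coset of this image serves the requests at rate at most $K-(K-R)/(KM)$. All other request vectors can be served at rate $K-1$.

Since $R^*(1/K)\ge K-\alpha^*/K>K-1$, it follows that
$$K-\frac{K-R}{KM}\ge R^*(1/K)=K-\frac{\alpha'}{K}.$$
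This is $R\ge K-\alpha'M$. ∎
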